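\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\begin{document}

\begin{frontmatter}
\title{Iteratively reweighted adaptive lasso without moment conditions:\\
normal limits and optimal rate exponents,\\ with applications to AR-GARCH processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The oracle theorem for the iteratively reweighted adaptive lasso requires a weakly stationary series whose volatility has four moments. Many ARCH type processes do not even have a variance. A damping factor in the reweighting step, combined with suitable initial weights, is shown to remove the moment and stationarity conditions on the observations. The estimator is sign consistent, has a non-degenerate normal limit after studentisation, and attains the generalised least squares variance when the damping is negligible. All assumptions are verified for high-dimensional autoregressions with strictly stationary GARCH errors of any order and any tail index. For heavy-tailed GARCH(1,1) errors, further iterations can improve the rate of convergence itself beyond $\sqrt n$. Each autoregressive root has its own explicit rate exponent, and a lower bound shows that the limiting exponents are optimal.
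\end{abstract}
\end{frontmatter}

\section{Introduction}

Lasso type estimators are a standard tool for choosing lags and covariates in large time series models. Under conditional heteroscedasticity, calm periods should receive more weight than turbulent ones. Building on Wagener and Dette (2013), Ziel (2016) therefore alternates between a weighted adaptive lasso and a volatility fit. His Theorem 1 gives sign consistency and, from the second iteration on, asymptotic normality with the variance of generalised least squares (GLS) on the true support. It assumes weak stationarity and $\E\sigma_t^4<\infty$, which excludes a large part of the GARCH parameter space. The difficulty is real: least squares, on which the first iteration rests, is inconsistent for autoregressions with GARCH noise of tail index below two (Zhang and Ling, 2015).

Later work treats the unweighted adaptive lasso under moment conditions (Medeiros and Mendes, 2017), the reweighted elastic net (Liao and Wang, 2022), and two-step estimators started from a $\sqrt n$-consistent fit (Alami Chentoufi, 2025). For heavy tails the main tool is self-weighting, which Guo, She and Yang combine with an adaptive lasso. In fixed dimension, Ling (2007) and Zhu and Ling (2011) obtain $\sqrt n$-normal self-weighted estimators under a fractional moment. Self-weighting loses efficiency, and their one-step corrections are established for finite-variance and integrated GARCH errors.

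We prove an oracle theorem for the reweighted lasso that needs neither moments nor stationarity of the observations (Theorem \ref{t1}). The normal limit remains non-degenerate even when the GLS information is infinite. For sparse AR-GARCH models we verify every assumption, including those on the initial and volatility estimators (Theorem \ref{t2}). Finally, we show that two iterations are not always enough. In heavy-tailed models there is an explicit index $\nu_*<2$ such that iteration $k$ estimates the dominant root with rate exponent $\{1-(1-\nu_*/2)^k\}/\nu_*$. The limit $1/\nu_*$ cannot be exceeded by any estimator under Gaussian innovations (Theorem \ref{t3}).

Several ideas are borrowed. The initial weights follow Ling (2007). Weights that allow for estimation uncertainty appear in Zhou and Gu (2022) and Baby et al.\ (2023), and the latter show that iterating improves the error in a Gaussian regression model. Trimming to obtain normal limits under heavy tails is used by Hill (2015) and Wu and Cui (2018). Rates beyond $\sqrt n$ are known for autoregressions with i.i.d.\ infinite-variance errors (Davis et al., 1992) and for weighted least squares in variance mixtures (Sarantsev, 2026). In our setting the volatility is unobserved, and it is hardest to estimate exactly at the most informative time points.

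Sections 2 and 3 give the model and the algorithm, and Section 4 the general theorem. Section 5 treats AR-ARCH type models and Section 6 concludes. All proofs are in the appendix.

\section{The time series model}

We observe
\begin{equation}\label{model}
Y_t=X_t'\beta^0+r_t+\eps_t,\qquad \eps_t=\sigma_tZ_t,\qquad t=1,\dots,n .
\end{equation}
The covariates $X_t\in\R^p$ and the volatility $\sigma_t>0$ are predictable for a filtration $(\mathcal F_t)$. The innovation $Z_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and it has a fixed law with mean zero and variance one. Everything else may depend on $n$. The remainder $r_t$ collects omitted terms, such as the tail of an AR($\infty$) representation. The support $S$ of $\beta^0$ has $q\geq1$ elements, and $b_n=\min_{j\in S}|\beta^0_j|$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$ for the Frobenius and trace norms, $\preceq$ for the Loewner order, and $\|a\|_V^2=a'Va$. The abbreviation whp means with probability tending to one.

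The volatility model consists of observable predictable functions $g_t(\alpha,\beta)>0$, with $\alpha\in\mathcal A\subset\R^l$. Its sensitivity to $\beta$ is described by observable predictable matrices $D_t(\alpha)\succeq X_tX_t'$. For some norm $|\cdot|_*$ on $\R^l$ we require
\begin{equation}\label{lip}
\begin{gathered}
|g_t(\alpha,\beta)-g_t(\alpha,\tilde\beta)|\le\|\beta-\tilde\beta\|_{D_t(\alpha)},\\
g_t(\alpha,\beta)^2\le e^{|\alpha-\tilde\alpha|_*}g_t(\tilde\alpha,\beta)^2,\qquad
D_t(\alpha)\preceq e^{|\alpha-\tilde\alpha|_*}D_t(\tilde\alpha).
\end{gathered}
\end{equation}
The main example is
\begin{equation}\label{arch}
g_t(\alpha,\beta)^2=\omega_0(\alpha)+\sum_{j=1}^L\omega_j(\alpha)(Y_{t-j}-X_{t-j}'\beta)^2,\quad
D_t(\alpha)=X_tX_t'+\sum_{j=1}^L\omega_j(\alpha)X_{t-j}X_{t-j}' .
\end{equation}
By Minkowski's inequality it satisfies \eqref{lip} if $0\le\omega_j(\alpha)\le e^{|\alpha-\tilde\alpha|_*}\omega_j(\tilde\alpha)$ for all $j$.

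\section{Estimation algorithm}

Given weights $w_t>0$, the weighted adaptive lasso minimises
\begin{equation}\label{lasso}
\sum_{t=1}^nw_t^2(Y_t-X_t'\beta)^2+\lambda\sum_{j=1}^pv_j|\beta_j| .
\end{equation}
As in Zou (2006), $v_j=|\beta_{\mathrm{init},j}|^{-\tau}$, and $v_j=\infty$ forces $\beta_j=0$. Let $\hat\alpha(\beta)\in\mathcal A$ be an estimator of the volatility parameter, computed from the residuals at $\beta$.

When past covariates are huge compared with $\sigma_t$, a small error in $\beta$ spoils the fitted volatility. We damp these time points according to the precision of the current estimate. As the precision grows, later iterations readmit them.

\medskip\noindent\fbox{\parbox{.96\textwidth}{
\begin{enumerate}
\item Choose $\lambda$, $v$, initial weights $w_t^{[0]}$, an initial precision $\mu\in[1,n]$ and a damping constant $\gamma\ge1$. Set $k=1$.
\item Let $\beta^{[k]}$ minimise \eqref{lasso} with weights $w^{[k-1]}$, and let $\hat S$ be its support.
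\item Put $\alpha^{[k]}=\hat\alpha(\beta^{[k]})$ and $\hat\sigma_t^{[k]}=g_t(\alpha^{[k]},\beta^{[k]})$. Put $V_1=\mu I$, and for $k\ge2$
\[
G_k=\sum_t(w_t^{[k-1]})^2X_{t,\hat S}X_{t,\hat S}',\qquad
V_k=\sum_t(w_t^{[k-1]})^4(\hat\sigma_t^{[k-1]})^2X_{t,\hat S}X_{t,\hat S}' .
\]
\item Using a generalised inverse if necessary, compute
\[
w_t^{[k]}=\frac1{\hat\sigma_t^{[k]}}\exp\Big(-\frac{\gamma\,\tr\{V_k^{-1}D_t(\alpha^{[k]})_{\hat S\hat S}\}}{2(\hat\sigma_t^{[k]})^2}\Big).
\]
\item Stop, or increase $k$ by one and return to step 2.
\end{enumerate}}}\medskip

Setting $\gamma=0$ and $w^{[0]}_t=1$ would give the algorithm of Ziel (2016). Each iteration still solves one convex lasso problem on the full sample.

\section{Asymptotics of the algorithm}

Let $\alpha^0\in\mathcal A$ be the true volatility parameter and put
\[
g_t=g_t(\alpha^0,\beta^0),\quad x_t=X_{t,S}/g_t,\quad M_t=D_t(\alpha^0)_{SS}/g_t^2,\quad u_t(V)=\gamma\tr(V^{-1}M_t).
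\]
The population versions of the matrices in step 3 are $\bar V_1=\mu I$ and
\[
\bar G_{k+1}=\sum_t\E\big(e^{-u_t(\bar V_k)}x_tx_t'\big),\qquad
\bar V_{k+1}=\sum_t\E\big(e^{-2u_t(\bar V_k)}x_tx_t'\big).
\]
They are finite whatever the tails of the data, because
\begin{equation}\label{lev}
x_tx_t'\preceq M_t\preceq\gamma^{-1}u_t(V)\,V .
\end{equation}
The Gramian of the GLS oracle is $G^0=\sum_t\sigma_t^{-2}X_{t,S}X_{t,S}'$. We use the following assumptions.

\begin{itemize}
\item[(a)] $\sum_tr_t^2/\sigma_t^2=o_P(1)$ and $\max_t|\sigma_t/g_t-1|=o_P(1)$.
\item[(b)] There is an integer $m=m_n\geq1$ such that each $(x_t,M_t)$ has a copy $(x_t^*,M_t^*)$, independent of $(x_s,M_s)_{s\le t-m}$, with
$\E\min\{1,\|x_tx_t'-x_t^*x_t^{*\prime}\|_{\tr}+\|M_t-M_t^*\|_{\tr}\}\le n^{-2}$.
\item[(c)] The initial weights are predictable, $\sum_t(w_t^{[0]})^4\sigma_t^2\|X_{t,S}\|^2=O_P(nq)$, and whp $\sum_t(w_t^{[0]})^2X_{t,S}X_{t,S}'\succeq\sqrt{n\mu}\,I$. Moreover $\bar V_2\succeq\mu I$.
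\item[(d)] For every $C$, $\sup|\hat\alpha(\beta)-\alpha^0|_*=O_P(h_n)$, where the supremum is over all $\beta$ supported on $S$ with $\|\beta-\beta^0\|\le C\sqrt{q/\mu}$.
\item[(e)] With $N_j=1+\sum_tX_{tj}^2(1+Z_t^2)\{\sigma_t^{-2}+(w_t^{[0]})^4\sigma_t^2\}$,
\[
\lambda\|v_S\|=o_P(\sqrt\mu),\qquad
\max_{j\notin S}\frac{N_j\{qn/\mu+\log(npN_j)\}}{\lambda^2v_j^2}=o_P(1).
\]
\item[(f)] $q/(\mu b_n^2)\to0$, and $(q^2+l)(mq/\gamma+h_n^2)\log^cn\to0$ for every $c>0$.
\item[(g)] $\sum_t(a_n'x_t)^2\min\{1,u_t(\mu I)\}=o_P(1)$ for all deterministic $a_n$ with $\|a_n\|_{\bar V_2}\le1$.
\end{itemize}

Assumption (a) says that the model is asymptotically correct, and (b) expresses weak dependence. Assumption (c) contains the eigenvalue conditions, (d) and (e) concern the auxiliary estimators, and (f) restricts growth. Assumption (g) is needed only for efficiency. It holds if $\bar V_2\succeq cnI$, the variables $(a'X_{t,S}/\sigma_t)^2$ with $\|a\|=1$ are uniformly integrable, and $u_t(\mu I)\to0$ in probability uniformly in $t$.

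\begin{theorem}\label{t1}
Assume (a)--(f). Fix $k$, put $\Delta_k=\beta_S^{[k]}-\beta_S^0$, and let $\xi_n\in\R^q$ be deterministic unit vectors.
\begin{itemize}
\item[(i)] For $k\ge1$, $P(\sign\beta^{[k]}=\sign\beta^0)\to1$ and $\|\Delta_k\|_{\bar V_k}=O_P(\sqrt q)$.
\item[(ii)] For $k\ge2$, $\xi_n'V_k^{-1/2}G_k\Delta_k\to N(0,1)$ in distribution.
\item[(iii)] For $k\ge2$, $(\xi_n'G_k^{-1}\xi_n)^{-1/2}\xi_n'\Delta_k=\varrho_nT_n+o_P(1)$, where $T_n\to N(0,1)$ in distribution and $\varrho_n\in(0,1]$ is deterministic. If (g) also holds, then $\varrho_n\to1$ and
\begin{equation}\label{gls}
\{\xi_n'(G^0)^{-1}\xi_n\}^{-1/2}\,\xi_n'\Delta_k\to N(0,1)\quad\text{in distribution.}
\end{equation}
\end{itemize}
\end{theorem}

Sign consistency and \eqref{gls} are the conclusions of Ziel (2016) for the reweighted iterates. Here they hold without stationarity, moments of $X_t$ or $\sigma_t$, a lower bound on $\sigma_t$, or exponential error tails. Part (ii) continues to hold when $G^0$ has infinite expectation, and it requires no knowledge of the rate. By part (iii), the usual weighted least squares intervals are always asymptotically valid, though possibly conservative.

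These gains have a price, and Theorem \ref{t1} does not formally contain the earlier theorem. We modify the weights and assume \eqref{lip} and (b). In light-tailed designs with $\mu\asymp n$ and $\tr M_t\asymp q$, our conditions require $b_n\gg\sqrt{q/n}$ and that $mq^4$ be somewhat smaller than $n$. The conditions of Ziel (2016) formally admit larger $q$ and weaker signals. However, his accuracy condition on the volatility is stated at the true $\beta^0$, whereas we account for the dependence of the weights on the estimated coefficients.

\section{Applications to AR-ARCH type models}

\subsection{AR-GARCH model}

Let $X_t=(Y_{t-1},\dots,Y_{t-p})'$ and $r_t=0$. Let $Y_t$ be strictly stationary and causal, with strictly stationary errors
\[
\sigma_t^2=\alpha_0+\sum_{i=1}^{l_1}\alpha_i\eps_{t-i}^2+\sum_{i=1}^{l_2}\alpha_{l_1+i}\sigma_{t-i}^2 .
\]
The orders $l_1\ge1$ and $l_2\ge0$ are known, and the error process does not depend on $n$. Its parameter is interior to a compact set $\mathcal A$ of positive vectors whose last $l_2$ entries sum to less than one. The polynomials $\sum_{i\le l_1}\alpha_iz^i$ and $1-\sum_{i\le l_2}\alpha_{l_1+i}z^i$ have no common root. The innovations satisfy $\E Z_t^4<\infty$ and have a density that is continuous and positive at zero. The tail index of $Y_t$ can be arbitrarily small.

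Write $Y_t=\sum_{j\geq0}\psi_j\eps_{t-j}$ and $d=\max S$. Let $L=L_n$ be integers that grow faster than every power of $\log n$. For a fixed $\eta_0>0$ we assume
\[
d\le L,\qquad\|\beta^0\|_1\le L,\qquad b_n\ge1/L,\qquad|\psi_j|\le Le^{-j/L},\qquad d\le p\le n^{1-\eta_0},
\]
and that $p+2L$ presample values are observed.

We use \eqref{arch}, where $\omega_j(\alpha)$ are the ARCH($\infty$) coefficients of the GARCH model, together with
\[
w_t^{[0]}=L^{-1}\Big(1+\max_{1\le j\le2L}|Y_{t-j}|\Big)^{-1},\qquad\gamma=L^6,\qquad\lambda=\tau=1 .
\]
To obtain $\beta_{\mathrm{init}}$, solve \eqref{lasso} with weights $w^{[0]}$ and penalty $n^{1/3}\sum_j\tilde v_j|\beta_j|$, where $\tilde v_j^2=n+\sum_t(w_t^{[0]}X_{tj})^2$. Then set all entries of modulus below $n^{-1/7}$ to zero. Finally, $\hat\alpha(\beta)$ minimises over $\mathcal A$ the average of $(Y_t-X_t'\beta)^2/g_t(\alpha,\beta)^2+\log g_t(\alpha,\beta)^2$ over $1\le t\le L^6$.

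\begin{theorem}\label{t2}
There is a constant $C_0$, depending only on the error process, $\mathcal A$ and $\eta_0$, such that (a)--(f) hold for large $n$ whenever $L^{C_0}\le\mu\le nL^{-C_0}$. If in addition the non-zero coefficients and their lags are fixed and $J=\E(\sigma_t^{-2}X_{t,S}X_{t,S}')$ is finite, then (g) holds and $\sqrt n\,\Delta_k\to N(0,J^{-1})$ in distribution for every $k\ge2$.
\end{theorem}

The number of relevant lags may thus grow like a small power of $n$. For a fixed model, the GLS variance is attained as soon as the information $J$ is finite. The choice
\begin{equation}\label{tune}
L=\lceil\exp\{(\log n)^{1/3}\}\rceil,\qquad\mu=n\exp\{-(\log n)^{1/2}\}
\end{equation}
works for every $C_0$, so the tail index need not be known.

\subsection{AR-GARCH(1,1) model with infinite variance}

Now let $\sigma_t^2=\alpha_0+\alpha_1\eps_{t-1}^2+\alpha_2\sigma_{t-1}^2$ with $\alpha_1+\alpha_2>1$. The ARCH(1) case $l_2=0$, $\alpha_2=0$ is included. Put $A_t=(\alpha_1Z_t^2+\alpha_2)^{1/2}$. Strict stationarity means $\E\log A_t<0$, so there is a unique $\kappa\in(0,2)$ with $\E A_t^\kappa=1$. For $0<\rho<1$ define
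\[
f_\rho(s)=\rho^s\,\E A_t^{\kappa-s},\qquad\nu(\rho)=\sup\{s\in(0,2]:f_\rho(s)<1\}\in(\kappa,2].
\]
We have $\nu(\rho)<2$ exactly when $f_\rho(2)>1$. By Jensen's inequality this holds for all $\rho$ near one, and $\nu(\rho)\to\kappa$ as $\rho\to1$.

Let $S$ be fixed, and let $\beta^0$ equal or converge to a vector $\beta^*$ with the same support. Assume that $1-\sum_j\beta_j^*z^j=\prod_{i=1}^d(1-\zeta_i^*z)$ with distinct $\zeta_i^*$ of modulus $\rho_i<1$. Denote the corresponding inverse roots of $\beta^0$ and $\beta^{[k]}$ by $\zeta_i$ and $\zeta_i^{[k]}$. If $f_{\rho_i}(2)<1$ for all $i$, then $J$ is finite by Lemma \ref{l3} and \eqref{env} below, and Theorem \ref{t2} gives the GLS limit. To describe what happens for larger roots, put
\[
\nu_i=\nu(\rho_i),\quad\nu_*=\min_i\nu_i,\quad\vartheta=1-\frac{\nu_*}2,\quad
\chi_{i,k}=\frac1{\nu_i}-\Big(\frac1{\nu_i}-\frac12\Big)\vartheta^{k-1}.
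\]

\begin{theorem}\label{t3}
Use the tuning \eqref{tune}, assume $\nu_*<2$, and let $\eta>0$.
\begin{itemize}
\item[(i)] For all $i$ and every fixed $k\ge1$, $|\zeta_i^{[k]}-\zeta_i|=O_P(n^{-\chi_{i,k}+\eta})$.
\item[(ii)] If $q=1$ and $k\ge2$, then $n^{\chi_{i,k}+\eta}|\zeta_i^{[k]}-\zeta_i|\to\infty$ in probability.
\item[(iii)] Let $Z_t$ be Gaussian, and suppose that $\rho_i$ is maximal or $S=\{1,\dots,d\}$. For every $\chi>1/\nu_i$ there are vectors $\tilde\beta_n\to\beta^*$ with support $S$ whose $i$th inverse root has distance of exact order $n^{-\chi}$ from $\zeta_i^*$, while the total variation distance between the laws of the sample under $\tilde\beta_n$ and $\beta^*$ tends to zero.
\end{itemize}
\end{theorem}

By (iii), no estimator has error $o_P(n^{-\chi})$ under both sequences. Part (i) holds under both, and $\chi_{i,k}\to1/\nu_i$ geometrically. The algorithm therefore approaches the optimal exponent, while every iterate with $k\geq2$ keeps the normal limit of Theorem \ref{t1}(ii). For example, if $\nu_*=1$, the exponents for the dominant root are $1/2,3/4,7/8,\dots$, against $1/2$ for self-weighted estimators. By (ii), every further iteration strictly improves the rate when $q=1$.

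\section{Summary and Conclusion}

With damped weights, the iteratively reweighted adaptive lasso selects the true model and admits normal inference without moments of the observations. In a fixed AR-GARCH model with finite information, two iterations give the GLS variance. In heavy-tailed GARCH(1,1) models with large roots, further iterations approach the optimal rate exponent.

Theorem \ref{t1} does not use stationarity, so it also applies to periodic and structural break models that satisfy its assumptions. We have verified these assumptions only for stationary AR-GARCH processes. Our tuning sequences are asymptotic choices, and their finite sample calibration has not been studied.

\section{Appendix}

The letters $c,C$ denote positive constants that may change from line to line. The first lemma is a known type of self-normalised bound (de la Pe\~na et al., 2004; Bercu and Touati, 2008).

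\begin{lemma}\label{l1}
Let $y_t$ be predictable and let $N\ge1+\sum_ty_t^2(1+Z_t^2)$. With probability at least $1-\epsilon$, $(\sum_ty_tZ_t)^2\le N\{\log N+2\log(1/\epsilon)\}$.
\end{lemma}
\begin{proof}
Put $T=\sum y_tZ_t$ and $Q=\sum y_t^2(1+Z_t^2)$. Since $e^{z-z^2/2}\le1+z+z^2/2$ for real $z$, successive conditioning gives $\E e^{sT-s^2Q/2}\le1$. Integrating $s$ against the standard normal law gives $\E[(1+Q)^{-1/2}e^{T^2/(2+2Q)}]\le1$. Now apply Markov's inequality.
\end{proof}

The next lemma controls the estimated weights uniformly. Let $V\succeq\mu I$ be deterministic, $u_t=u_t(V)$, and $H_i=\sum_t\E(e^{-iu_t}x_tx_t')$ for $i=1,2$. Consider triples $\theta=(\alpha,\beta,\Omega)$ with $\alpha\in\mathcal A$, $\beta$ supported on $S$ and $\Omega$ symmetric. Measure their differences in the norm
$\max\{|\alpha|_*,\gamma^{-1/2}\|\beta_S\|_V,\|V^{-1/2}\Omega V^{-1/2}\|\}$,
and let $\Theta$ be the set of triples within distance $\delta$ of $\theta_0=(\alpha^0,\beta^0,V)$. Put
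\[
s_t(\theta)=\frac{g_t(\alpha,\beta)}{g_t},\quad
U_t(\theta)=\frac{\gamma\tr\{\Omega^{-1}D_t(\alpha)_{SS}\}}{g_t(\alpha,\beta)^2},\quad
W_{t,i}=\frac{e^{-iU_t}}{s_t^2},\quad
\bar W_t=e^{-u_t}+\frac{n^{-2}}{1+u_t}.
\]

\begin{lemma}\label{l2}
Assume (b), $H_2\succeq V$, $\delta^2\ge mq/\gamma$, and $\delta^2(q^2+l)\log^cn\to0$ for all $c$. Then the following hold for large $n$.
\begin{itemize}
\item[(i)] $W_{t,i}\le2\bar W_t$ on $\Theta$, and $\sum_t\bar W_t^2x_tx_t'\preceq2\sum_te^{-2u_t}x_tx_t'+V$.
\item[(ii)] $\sup_\Theta\|H_i^{-1/2}\sum_tW_{t,i}(\theta)x_tx_t'H_i^{-1/2}-I\|=O_P(\delta\log^2n)$.
\item[(iii)] Let $(y_{tj})_t$, $j\le p_0$, be predictable, and put $\tilde N_j=1+\sum_ty_{tj}^2\bar W_t^2(1+Z_t^2)$. There is a deterministic $\epsilon_n=o(1/\log n)$ such that, with probability at least $1-1/n$, for all $j$,
\[
\sup_\Theta\Big|\sum_ty_{tj}\{W_{t,1}(\theta)-e^{-u_t}\}Z_t\Big|^2\le\epsilon_n\tilde N_j\log(np_0\tilde N_j).
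\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $\theta,\tilde\theta\in\Theta$ have distance $\epsilon$. Then $\tilde\Omega\preceq(1+2\epsilon)\Omega$, and $\|\beta_S-\tilde\beta_S\|_{M_t}^2\le\epsilon^2u_t$ by \eqref{lev}. Hence \eqref{lip} gives
\[
(s_t^2U_t)(\theta)\le e^{3\epsilon}(s_t^2U_t)(\tilde\theta),\qquad
s_t(\theta)\le e^\epsilon\{s_t(\tilde\theta)+2\epsilon\sqrt{u_t}\},
\]
and the same bounds with $\theta$ and $\tilde\theta$ exchanged. At $\theta_0$ we have $s_t=1$ and $U_t=u_t$.

Suppose first that $u_t>K\log n$. Then $s_t^2U_t\ge u_t/2$ and $s_t^2\le C(1+\delta^2u_t)$. Thus $U_t\ge c\min(u_t,\delta^{-2})\ge cK\log n$ with an absolute constant $c$, and $u_tW_{t,i}\le2U_te^{-U_t}$. We can therefore fix $K$ so that
\begin{equation}\label{far}
W_{t,i}(\theta)\le n^{-4}/(1+u_t)\qquad\text{if }u_t>K\log n .
\end{equation}
If $u_t\le K\log n$, then $s_t\to1$ uniformly on $\Theta$. Between $\theta$ and $\tilde\theta$, $\log s_t$ changes by at most $C\epsilon\log^{1/2}n$ and $U_t$ by at most $C\epsilon\log^{3/2}n$. Hence
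\begin{equation}\label{near}
|W_{t,i}(\theta)-W_{t,i}(\tilde\theta)|\le C\epsilon\,e^{-iu_t}\log^2n\qquad\text{if }u_t\le K\log n .
\end{equation}
Part (i) follows from \eqref{far}, \eqref{near} and \eqref{lev}.

Since $H_1\succeq H_2\succeq V$, the same three bounds reduce (ii) to the point $\theta_0$. Put $F_t=e^{-iu_t}H_i^{-1/2}x_tx_t'H_i^{-1/2}$. Then $\sum_t\E F_t=I$ and $\|F_t\|_F=\tr F_t\le1/\gamma$, so $\sum_t\E\|F_t\|_F^2\le q/\gamma$. Define $F_t^*$ and $u_t^*$ from the copy in (b). Factoring out the larger of the two exponentials gives
\[
\|F_t-F_t^*\|_F\le\frac{2|u_t-u_t^*|}\gamma+\frac{\|x_tx_t'-x_t^*x_t^{*\prime}\|_{\tr}}\mu .
\]
As $|u_t-u_t^*|\le\gamma\|M_t-M_t^*\|_{\tr}/\mu$, it follows that $\E\|F_t-F_t^*\|_F\le2n^{-2}$. For $s\le t-m$, the covariance of $F_s$ and $F_t$ in the Frobenius inner product is $\E\langle F_s,F_t-F_t^*\rangle\le2/(\gamma n^2)$. Bounding the other covariances by Cauchy--Schwarz, we obtain $\E\|\sum_tF_t-I\|_F^2\le(2mq+2)/\gamma$. This proves (ii).

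For (iii), take a $\delta/n$-net of $\Theta$ with at most $(3n)^{l+2q^2}$ points. At each net point and for each $j$, apply Lemma \ref{l1} to the terms with $u_t\le K\log n$, divided by $C\delta\log^2n$. By \eqref{near} and a union bound, the squares of all these sums are at most
$C\delta^2(q^2+l)(\log n)^5\tilde N_j\log(np_0\tilde N_j)$
with probability at least $1-1/n$. By \eqref{near}, \eqref{far} and Cauchy--Schwarz, the discretisation error and the terms with $u_t>K\log n$ contribute at most $C(\tilde N_j/n)^{1/2}$ to the sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $\varsigma_t=\sigma_t/g_t$. By (a), there is a deterministic null sequence that bounds $\max_t|\varsigma_t-1|$ whp. Replace $\varsigma_t$ by one wherever this bound fails. This preserves predictability and changes nothing whp. Since $u_t(V)$ decreases in $V$, assumption (c) and induction give
$\mu I\preceq\bar V_k\preceq\bar V_{k+1}\preceq\bar G_{k+1}$.
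Assumption (c) also implies $q\le n$.

For weights $w_t$ define
\[
G=\sum_tw_t^2X_{t,S}X_{t,S}',\quad\Psi=\sum_tw_t^2X_{t,S}\eps_t,\quad
B=\sum_tw_t^2X_{t,S}r_t-\frac\lambda2(v_j\sign\beta_j^0)_{j\in S},
\]
and $\Delta=G^{-1}(\Psi+B)$. By the Karush--Kuhn--Tucker conditions, $(\beta_S^0+\Delta,0)$ is the unique minimiser of \eqref{lasso} and has the correct signs if $G$ is invertible, $\|\Delta\|<b_n$, and
\begin{equation}\label{kkt}
\Big|\sum_tw_t^2X_{tj}(\eps_t+r_t-X_{t,S}'\Delta)\Big|<\lambda v_j/2\qquad\text{for all }j\notin S .
\end{equation}
Put $\delta_0=\sqrt{mq/\gamma}+h_n$. We prove (i) by induction, together with
\begin{equation}\label{ind}
\|\bar V_k^{-1/2}V_k\bar V_k^{-1/2}-I\|=O_P(\delta_0\log^{3k}n).
\end{equation}

\emph{First iteration.} Here \eqref{ind} is trivial. Stopping the martingale $\Psi$ before its predictable variation exceeds $Cnq$ shows, by (c), that $\|\Psi\|=O_P(\sqrt{nq})$. Cauchy--Schwarz, (a), (c) and (e) give the same bound for $B$. Thus $\|\Delta\|=O_P(\sqrt{q/\mu})=o_P(b_n)$ and $\|\Delta\|_G^2=O_P(qn/\mu)$. Note that $\sum_tw_t^2X_{tj}^2\le N_j$. By Lemma \ref{l1} and Cauchy--Schwarz, the squares of the three parts of \eqref{kkt} are whp at most
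\begin{equation}\label{three}
CN_j\log(npN_j),\qquad N_j\,o_P(1),\qquad N_j\,O_P(qn/\mu),
\end{equation}
uniformly in $j$. So (e) gives \eqref{kkt}.

\emph{From $k$ to $k+1$.} Use Lemma \ref{l2} with $V=\bar V_k$ and $\delta=\delta_0\log^{3k+1}n$. Write $\bar G=\bar G_{k+1}=H_1$ and $\bar V=\bar V_{k+1}=H_2$. By the induction hypothesis and (d), $\hat\theta=(\alpha^{[k]},\beta^{[k]},V_k)$ lies in $\Theta$ whp. For $w=w^{[k]}$ we then have
\[
G=\sum_tW_{t,1}(\hat\theta)x_tx_t',\qquad\Psi=\sum_tW_{t,1}(\hat\theta)\varsigma_tx_tZ_t .
\]
Put $\Psi_0=\sum_te^{-u_t}\varsigma_tx_tZ_t$, and let $a$ be deterministic with $\|a\|_{\bar V}=1$. For $y_t=\varsigma_ta'x_t$, Lemma \ref{l2}(i) gives $\E\tilde N\le C$, so $a'(\Psi-\Psi_0)=o_P(1)$ by Lemma \ref{l2}(iii). Applying that part to all $q$ columns of $\bar V^{-1/2}$ gives $\|\Psi-\Psi_0\|_{\bar V^{-1}}^2=o_P(q)$. Also $\E\|\Psi_0\|_{\bar V^{-1}}^2\le Cq$. Lemma \ref{l2}(i) and (ii) give $\sum_tW_{t,1}(\hat\theta)^2x_tx_t'\preceq C\bar V$ whp. With Cauchy--Schwarz, (a) and (e), we obtain
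\begin{equation}\label{score}
\|B\|_{\bar V^{-1}}=o_P(1),\qquad\|\Psi+B\|_{\bar V^{-1}}=O_P(\sqrt q).
\end{equation}
Whp $G\succeq\bar G/2\succeq\bar V/2$. Hence $\|\Delta\|_G$, $\|\Delta\|_{\bar G}$ and $\|\Delta\|_{\bar V}$ are $O_P(\sqrt q)$, and $\|\Delta\|=o_P(b_n)$.

For \eqref{kkt}, take $y_{tj}=\varsigma_tX_{tj}/g_t$. Whp $\tilde N_j\le CN_j$ and $w_t^2\le C\sigma_t^{-2}$ for all $j$ and $t$. Lemma \ref{l1} applied to $y_{tj}e^{-u_t}$, Lemma \ref{l2}(iii) and Cauchy--Schwarz again give \eqref{three}. This proves (i) for $k+1$. Consequently, whp $\Delta_{k+1}=\Delta$, $G_{k+1}=G$ and $V_{k+1}=\sum_tW_{t,2}(\hat\theta)x_tx_t'$. Lemma \ref{l2}(ii) now gives \eqref{ind} for $k+1$.

\emph{Asymptotic normality.} We keep this notation and prove (ii) and (iii) for iteration $k+1$. The predictable coefficients of $a'\Psi_0$ are bounded by $C\gamma^{-1/2}\to0$, by \eqref{lev}. Their squares sum to $1+o_P(1)$, by Lemma \ref{l2}(ii). The conditional Lindeberg condition therefore holds, and the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives
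\begin{equation}\label{clt}
a'G\Delta=a'\Psi_0+o_P(1)\to N(0,1).
\end{equation}
It remains to replace $\bar V^{-1/2}$ by its estimate. Put $Q=V_{k+1}^{1/2}$, $\bar Q=\bar V^{1/2}$, $R=I-Q^{-1}\bar Q$ and $E=Q^{-1}(V_{k+1}-\bar V)\bar Q^{-1}$. Then $QR+R\bar Q=E\bar Q$. In the eigenbases of $Q$ on the left and $\bar Q$ on the right, each entry of $R$ is the corresponding entry of $E$ times a number in $(0,1)$. Hence $\|R\|\le\|E\|_F=O_P(\sqrt q\,\delta\log^2n)$. By \eqref{score},
\[
\xi_n'V_{k+1}^{-1/2}G\Delta=\xi_n'\bar V^{-1/2}G\Delta+O_P(q\delta\log^2n).
\]
The remainder vanishes by (f), and \eqref{clt} proves (ii).

For (iii), take instead $a=\bar G^{-1}\xi_n/\|\xi_n\|_{\bar G^{-1}}$ and $\varrho_n=\|a\|_{\bar V}\le\|a\|_{\bar G}=1$. Then
\[
\xi_n'\Delta/\|\xi_n\|_{\bar G^{-1}}=a'\bar G\Delta=a'G\Delta+O_P(\sqrt q\,\delta\log^2n).
\]
Apply \eqref{clt} to $a/\varrho_n$, and use Lemma \ref{l2}(ii) to replace $\bar G$ by $G$ in the denominator. This gives the first claim.

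Under (g) we have $\sum_t(a'x_t)^2(1-e^{-2u_t})=o_P(1)$, because $u_t\le u_t(\mu I)$ and $\|a\|_{\bar V_2}\le1$. With Lemma \ref{l2}(ii), this yields $\varrho_n\to1$ and $a'G^0a=1+o_P(1)$. Moreover $G^0\succeq(1-o_P(1))\bar G$, since $e^{-u_t}\le1$. Therefore
\[
\frac{(\xi_n'a)^2}{a'G^0a}\le\xi_n'(G^0)^{-1}\xi_n\le(1+o_P(1))\,\xi_n'\bar G^{-1}\xi_n .
\]
As $(\xi_n'a)^2=\xi_n'\bar G^{-1}\xi_n$, this proves \eqref{gls}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We use three standard facts on strictly stationary GARCH processes; see Berkes et al.\ (2003) and the proofs of Theorems 2.1 and 2.2 of Francq and Zako\"ian (2004).
\begin{itemize}
\item[(F1)] We have $\sigma_t^2=\sigma_t^2(\alpha^0)$, where $\sigma_t^2(\alpha)=\omega_0(\alpha)+\sum_{j\ge1}\omega_j(\alpha)\eps_{t-j}^2$ and $\omega_0=\alpha_0/(1-\sum_i\alpha_{l_1+i})$. For $j\ge1$, $\omega_j$ is a polynomial of degree at most $j$ with non-negative coefficients, and $\sup_{\mathcal A}\omega_j\le Ce^{-cj}$.
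\item[(F2)] For some $s\in(0,1]$, $\E|\eps_t|^s<\infty$ and products of $j$ companion matrices have $s$th moment $O(e^{-cj})$. Hence resampling all innovations up to time $t-j$ changes $\eps_t$ by a variable with $s$th moment $O(e^{-cj})$.
\item[(F3)] Let $I_N(\alpha)=N^{-1}\sum_{t=1}^N\{\eps_t^2/\sigma_t^2(\alpha)+\log\sigma_t^2(\alpha)\}$. Then $\nabla I_N(\alpha^0)=O_P(N^{-1/2})$. There is a fixed ball around $\alpha^0$ such that whp $\nabla^2I_N\succeq cI$ on it and $I_N\ge I_N(\alpha^0)+c$ outside it.
\end{itemize}
Exponents written as $O(1)$ do not depend on $C_0$, which is chosen last. Note that $L^{2C_0}\le n$ and that $e^{-cL}$ is smaller than every power of $n$. By (F2), $\bar Y_t=\sum_j|\psi_j\eps_{t-j}|$ satisfies $\E\bar Y_t^s\le CL^2$.

\emph{Assumptions (a), (b), (d) and (f).} By (F1), condition \eqref{lip} holds with $|\cdot|_*=CL\|\cdot\|$. Moreover $c\le g_t\le\sigma_t$ and
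\begin{equation}\label{trunc}
P\Big(\sup_{\mathcal A}|\sigma_t^2(\alpha)-g_t(\alpha,\beta^0)^2|>e^{-cL}\Big)\le Ce^{-cL},
\end{equation}
which gives (a). For (b), take $m=L^2$ and resample the innovations up to time $t-m$. This changes each of $Y_{t-1},\dots,Y_{t-2L}$ by a variable with $s$th moment at most $L^{O(1)}e^{-cL}$. Outside an event of probability $n^{-3}$, both versions of these variables are bounded by $n^{O(1)}$. On that range, $(x_tx_t',M_t)$ is a function of them with Lipschitz constant $n^{O(1)}$. This gives (b).

Put $N=L^6$. Whp $|Y_t|\le L^{O(1)}$ for $-2L\le t\le N$. Together with \eqref{trunc}, this shows that the criterion defining $\hat\alpha(\beta)$ differs from $I_N$ by at most $L^{O(1)}(\mu^{-1/2}+e^{-cL})\le L^{-6}$, uniformly in $\alpha$ and in the vectors $\beta$ of (d). By (F3), $\|\hat\alpha(\beta)-\alpha^0\|=O_P(L^{-3})$ uniformly. So (d) holds with $h_n=L^{-2}$, and (f) follows from $q\le L$.

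\emph{Random signs.} Choose $z_0>0$ such that the density of $Z_t$ is bounded away from zero on $[-z_0,z_0]$. We may generate the innovations by first marking time points independently with a small probability, and drawing $Z_t$ uniformly from $\{z_0/2\le|z|\le z_0\}$ at marked times. The volatilities depend on the innovations only through their moduli. Thus, given the marks, all moduli and the unmarked signs, the volatilities are fixed and the marked signs are independent and symmetric.

Fix $K$ with $P(\sigma_t\le K)>0$. Put $\bar\eps_t=\eps_t$ if $t$ is marked and $\sigma_t\le K$, and $\bar\eps_t=0$ otherwise. Let $\mathcal G$ be generated by the marks, the moduli and all signs except those of the non-zero $\bar\eps_t$. For $a\in\R^p$ write $a'X_t=\sum_{i\ge1}\pi_i\eps_{t-i}$. The sequence $\pi$ is the convolution of $a$ with $\psi$, so
\begin{equation}\label{conv}
\|\pi\|_1\le2L^2\|a\|_1,\qquad\|\pi\|\ge\|a\|/(1+L).
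\end{equation}

\emph{A restricted eigenvalue bound.} We show that whp
\begin{equation}\label{re}
\sum_t(w_t^{[0]}a'X_t)^2\ge nL^{-O(1)}\|a\|^2\qquad\text{whenever }\|a\|_1\le6\sqrt L\|a\| .
\end{equation}
Let $\mathbf X$ be the design matrix, and $\bar{\mathbf X}$ the same matrix with $\eps$ replaced by $\bar\eps$. Let $\mathcal T$ be the set of $t\le n$ with $\max_{1\le j\le2L}\bar Y_{t-j}>L^{C_1}$. Choose $C_1$ so that $\E|\mathcal T|\le nL^{-10}$. Let $\Pi$ project onto the span of the columns of $\mathbf X-\bar{\mathbf X}$ and the coordinate vectors indexed by $\mathcal T$. This projection is $\mathcal G$-measurable, and whp its rank is at most $p+|\mathcal T|\le2nL^{-9}$. Since $w_t^{[0]}\ge L^{-C_1-2}$ outside $\mathcal T$, the left side of \eqref{re} is at least $L^{-2C_1-4}\|(I-\Pi)\bar{\mathbf X}a\|^2$.

We have $\bar{\mathbf X}a=\sum_i\pi_iz_i$, where $z_i=(\bar\eps_{t-i})_{t=1}^n$ has bounded entries. The terms with $i>p+L^2$ have total norm at most $\sqrt nL^{O(1)}e^{-L}\|a\|$ and can be discarded. For the remaining indices, which are at most $n/2$, whp simultaneously
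\[
\|z_i\|^2\ge\sum_{0\le t\le n/2}\bar\eps_t^2\ge cn,\qquad|z_i'z_j|\le C\sqrt{n\log n}\ \ (i\ne j),\qquad\|\Pi z_i\|^2\le CnL^{-9}\log n .
\]
The first bound follows from the ergodic theorem. The second is Azuma's inequality given $\mathcal G$. The third is Hoeffding's inequality given $\mathcal G$, applied to an orthonormal basis of the range of $\Pi$. With \eqref{conv} we obtain
\[
\|(I-\Pi)\bar{\mathbf X}a\|^2\ge\big\{cnL^{-2}-CL^5(\sqrt{n\log n}+nL^{-9}\log n)\big\}\|a\|^2 .
\]
The first term dominates, which proves \eqref{re}.

\emph{Assumption (c).} Whp $w_t^{[0]}\sigma_t\le C$ for all $t$, and $w_t^{[0]}|X_{tj}|\le1$ for $j\in S$. Together with \eqref{re}, this gives the first part of (c). Now let $a$ be a unit vector supported on $S$. Given $\mathcal G$, the variable $a'X_t$ is a constant plus a Rademacher sum, so its fourth moment is at most three times its squared second moment. By the Paley--Zygmund inequality, $(a'X_t)^2\ge\frac12\sum_i\pi_i^2\bar\eps_{t-i}^2$ with conditional probability at least $1/12$. This last sum is bounded by $C\|\pi\|^2$ and has mean $c\|\pi\|^2$. Hence
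\begin{equation}\label{small}
P(|a'X_t|\ge c\|\pi\|)\ge c .
\end{equation}
For each $t$, whp $g_t\le L$ and $u_t(\mu I)\le L^{O(1)}/\mu\to0$. Therefore $\bar V_2\succeq cnL^{-4}I\succeq\mu I$.

\emph{Assumption (e).} Whp $\max_tZ_t^2\le\sqrt n$ and $\max_j\tilde v_j\le n^{O(1)}$. Lemma \ref{l1} then gives $|\sum_t(w_t^{[0]})^2X_{tj}\eps_t|\le n^{1/3}\tilde v_j/4$ for all $j$, whp. Let $a$ be the error of the initial lasso before thresholding. Comparing its criterion value with that at $\beta^0$ gives
\[
\sum_t(w_t^{[0]}a'X_t)^2\le\frac{n^{1/3}}2\Big(3\sum_{j\in S}\tilde v_j|a_j|-\sum_{j\notin S}\tilde v_j|a_j|\Big).
\]
Since $\tilde v_j\ge\sqrt n$ for all $j$ and $\tilde v_j\le\sqrt{2n}$ on $S$, it follows that $\|a\|_1\le6\sqrt L\|a\|$. By \eqref{re}, $\|a\|\le L^{O(1)}n^{-1/6}=o(n^{-1/7})$. Thus whp $v_j=\infty$ outside $S$ and $v_j\le2L$ on $S$, which gives (e).

\emph{Assumption (g).} For a fixed model, $\|\pi\|\ge c$ in \eqref{small}. As $g_t\le\sigma_t$ is tight, we get $\bar V_2\succeq cnI$ and $J\succ0$. By dominated convergence, $\E[\sigma_t^{-2}\|X_{t,S}\|^2\min\{1,u_t(\mu I)\}]\to0$. With (a), this gives (g). Finally, $G^0/n\to J$ by the ergodic theorem, and \eqref{gls} completes the proof.
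\end{proof}

For Theorem \ref{t3} we need the tails of past errors relative to the present volatility. In the setting of Section 5.2 put
\[
R_t(\rho)=\sum_{j\ge0}\rho^j\sigma_{t-j},\qquad K_t(\rho)=\sigma_t^{-1}\sum_{j\ge0}\alpha_2^{j/2}R_{t-j}(\rho),
\]
with $0^0=1$. Marks are as in the preceding proof.

\begin{lemma}\label{l3}
(i) If $\kappa<s\le2$ and $f_\rho(s)<1$, then $\E K_t(\rho)^s<\infty$.

(ii) Let $\nu=\nu(\rho)<2$ and $\eta>0$. For all large $y$ there is $j_0=O(\log y)$ such that, for $j_0\le j<j_0+d$,
\[
P(t-j\text{ is marked and }\rho^j|\eps_{t-j}|\ge y\sigma_t)\ge y^{-\nu-\eta}.
\]
\end{lemma}
\begin{proof}
We have $\sigma_{t+1}^2=\alpha_0+A_t^2\sigma_t^2$. Since $\E A_t^\kappa=1$, $\E A_t^\kappa\log^+A_t<\infty$ and $\log A_t$ is non-arithmetic, the Kesten--Goldie theorem (Goldie, 1991, Theorem 4.1) gives $P(\sigma_t>y)\sim cy^{-\kappa}$. The function $f_\rho$ is convex, with $f_\rho(0)=1$ and $f_\rho(\kappa)<1$. If $\alpha_2>0$ it is finite on $[0,\infty)$. If $\alpha_2=0$, the density assumption makes it finite for $s<\kappa+1$ and divergent as $s\uparrow\kappa+1$.

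(i) Choose $\kappa_1\in(0,\kappa)$ with $\rho^s\E A_t^{\kappa_1-s}<1$. From $\sigma_t\ge\sqrt{\alpha_0}$ and $\sigma_t\ge A_{t-1}\cdots A_{t-j}\sigma_{t-j}$, independence gives
\[
\E(\rho^j\sigma_{t-j}/\sigma_t)^s\le C\,\E\sigma_t^{\kappa_1}\,(\rho^s\E A_t^{\kappa_1-s})^j .
\]
The bound decays geometrically, so $\E(R_t/\sigma_t)^s<\infty$. Next,
\[
\alpha_2^{j/2}\frac{R_{t-j}}{\sigma_t}\le\frac{R_{t-j}}{\sigma_{t-j}}\prod_{i=1}^j\frac{\sqrt{\alpha_2}}{A_{t-i}} .
\]
The factors are independent and $\E(\sqrt{\alpha_2}/A_t)^s<1$, which proves (i).

(ii) Here $f_\rho(\nu)=1$ and $0<f_\rho'(\nu)<\infty$. Take $t=j$. Write $\sigma_j^2=\Gamma^2\sigma_1^2+\alpha_0B_j$, where $\Gamma=A_1\cdots A_{j-1}$ and $B_j=\sum_{i=1}^{j-1}(A_{i+1}\cdots A_{j-1})^2$. Put $\Lambda=\rho^{j-1}/\Gamma$. Suppose that time $0$ is marked, $\sigma_0\ge1/\Gamma$ and $B_j\le K$. Then $\sigma_j\le C\Gamma\sigma_0$, so $\rho^j|\eps_0|/\sigma_j\ge c_1\Lambda$ with $c_1=c_1(K)>0$.

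Let $\mathbb Q$ be the law of $A_1,\dots,A_{j-1}$ with density $\Lambda^\nu\Gamma^\kappa$. Under $\mathbb Q$ these variables are i.i.d. Under $P$ they are independent of $\sigma_0$ and of the mark at time $0$. The probability in (ii) is therefore at least
\[
c\,\E[\Gamma^\kappa;\ c_1\Lambda\ge y,\ B_j\le K]=c\,\E_{\mathbb Q}[\Lambda^{-\nu};\ c_1\Lambda\ge y,\ B_j\le K].
\]
Under $\mathbb Q$, $\log(\rho/A_t)$ has mean $f_\rho'(\nu)>0$. So $\log A_t$ has negative mean, $B_j$ is tight, and we can fix $K$ with $\mathbb Q(B_j\le K)\ge3/4$ for all $j$. Take $j_0=\lceil(1+\epsilon)\log y/f_\rho'(\nu)\rceil$. By the law of large numbers, $y/c_1\le\Lambda\le y^{1+2\epsilon}$ with $\mathbb Q$-probability tending to one. The display is thus at least $cy^{-\nu(1+2\epsilon)}$, and a small $\epsilon$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
For $a\in\R^S$ put $a(z)=\sum_{j\in S}a_jz^j$. Partial fractions give $a'X_{t,S}=\sum_{j\ge1}\pi_j\eps_{t-j}$ with
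\[
\pi_j=\sum_{i=1}^d\hat a_i\zeta_i^{j-1},\qquad\hat a_i=\frac{\zeta_i\,a(1/\zeta_i)}{\prod_{h\ne i}(1-\zeta_h/\zeta_i)} .
\]
The limiting roots are distinct and non-zero, so $\|\hat a\|\asymp\|a\|$ uniformly in large $n$. The autoregressive polynomial of $\beta^0+a$ takes the value $-a(1/\zeta_i)$ at $1/\zeta_i$. Factorising it shows that, for small $a$, its $i$th inverse root has distance of exact order $|\hat a_i|$ from $\zeta_i$. Since $\sqrt{\alpha_1}|\eps_{t-1}|\le\sigma_t$ and $\rho R_{t-1}(\rho)\le R_t(\rho)$, we also have
\begin{equation}\label{env}
(a'X_{t,S})^2+\sum_{j\ge1}\alpha_1\alpha_2^{j-1}(a'X_{t-j,S})^2\le C\sigma_t^2\sum_i|\hat a_i|^2K_t(|\zeta_i|)^2 .
\end{equation}
By Lemma \ref{l3}(i), used with $\rho$ slightly above $\rho_i$, $\E K_t(|\zeta_i|)^s$ is bounded in large $n$ for every $s<\nu_i$.

(i) By Theorem \ref{t1}(i), it suffices to prove that, uniformly in $a$,
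\begin{equation}\label{grow}
a'\bar V_ka\ge\sum_in^{2\chi_{i,k}-o(1)}|\hat a_i|^2 .
\end{equation}
This holds for $k=1$, as $\mu=n^{1-o(1)}$. Assume it for $k$. Since $\gamma=n^{o(1)}$, inequality \eqref{env} gives
$u_t(\bar V_k)\le n^{o(1)}(\sigma_t/g_t)^2\max_in^{-2\chi_{i,k}}K_t(|\zeta_i|)^2$.
Moreover $\nu_i\chi_{i,k}=1-(1-\nu_i/2)\vartheta^{k-1}\ge1-\vartheta^k$. Markov's inequality and \eqref{trunc} yield
\begin{equation}\label{damped}
P\{u_t(\bar V_k)>1\}\le n^{-(1-\vartheta^k)+o(1)} .
\end{equation}
Fix $i$ with $\nu_i<2$, and put $y=n^{(1-\vartheta^k)/\nu_i-\epsilon}$ for a small $\epsilon>0$. Take $j_0$ from Lemma \ref{l3}(ii) with $\rho=\rho_i$. The Vandermonde matrix of the roots has a bounded inverse, and $j_0=O(\log n)$. Hence some $j\in[j_0,j_0+d)$ satisfies $|\pi_j|\ge n^{-o(1)}|\hat a_i|\rho_i^j$. If $t-j$ is marked, changing the sign of $Z_{t-j}$ preserves the law and all volatilities. For at least one of the two signs, $|a'X_{t,S}|\ge|\pi_j\eps_{t-j}|$. As $g_t\le\sigma_t$, we get for every $\eta_1>0$ and large $n$
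\[
P\{|a'x_t|\ge n^{-o(1)}|\hat a_i|y\}\ge\tfrac12y^{-\nu_i-\eta_1}.
\]
If $\eta_1$ is small compared with $\epsilon$, this probability is of larger order than \eqref{damped}. Therefore
$a'\bar V_{k+1}a\ge n^{1-o(1)}|\hat a_i|^2y^{2-\nu_i-\eta_1}$.
As $\epsilon$ and $\eta_1$ tend to zero, the exponent of $n$ tends to
\[
1+(2/\nu_i-1)(1-\vartheta^k)=2\chi_{i,k+1}.
\]
If $\nu_i=2$, the corresponding bound follows from $\bar V_{k+1}\succeq\mu I$. Averaging over $i$ gives \eqref{grow} for $k+1$.

(ii) For $q=1$ all roots have the same modulus. Thus $\chi_{i,k}=\chi_k$ does not depend on $i$, and $2\chi_{k+1}=1+2\vartheta\chi_k$. By \eqref{lev}, for $0<s<\nu_*$,
\[
x_t^2e^{-u_t(\bar V_k)}\le\min(x_t^2,\bar V_k)\le|x_t|^s\bar V_k^{1-s/2}.
\]
Use the last bound and \eqref{env} when $\sigma_t\le2g_t$. Otherwise use the bound $\bar V_k$ and \eqref{trunc}. Induction from $\bar V_1\le n$ then gives $\bar V_k\le\bar G_k\le n^{2\chi_k+o(1)}$ for $k\ge2$. With \eqref{grow}, we obtain $\bar V_k^{1/2}/\bar G_k\ge n^{-\chi_k-o(1)}$. The claim follows from \eqref{clt} and Lemma \ref{l2}(ii).

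(iii) Take $\beta^0=\beta^*$ and $\tilde\beta_n=\beta^*+a$. If $\rho_i$ is maximal, let $a(z)=n^{-\chi}z^d$. Otherwise define $a$ by multiplying $\zeta_i^*$, and its conjugate if it is not real, by $1+n^{-\chi}$. Then $\hat a_h=0$ at all unchanged roots. In both cases the support is preserved, the root moves by order $n^{-\chi}$, and the right side of \eqref{env} is at most $C\sigma_t^2n^{-2\chi}K_t(\rho_i)^2$. Number all observations, including the presample, as $1,\dots,n_1$, where $n_1=O(n)$. For $\max(\kappa,1/\chi)<s<\nu_i$, Lemma \ref{l3}(i) gives
\begin{equation}\label{sum}
n^{-2\chi}\sum_{t\le n_1}K_t(\rho_i)^2\le n^{-2\chi}\Big(\sum_{t\le n_1}K_t(\rho_i)^s\Big)^{2/s}=o_P(1).
\end{equation}

Generate the stationary pasts of both models from the same $(Z_t)_{t\le0}$. Let $P_0$ and $P_1$ be the joint laws of these innovations and the sample. The two values of $\sigma_1$ agree, and the last $d$ past observations differ by $O_P(n^{-\chi})$. Along a path drawn from $P_0$, let $d_t$ be the difference of the two conditional means. Then $d_t=a'X_{t,S}$ for $t>d$, and $d_t=O_P(n^{-\chi})$ for $t\le d$. By Minkowski's inequality, the two conditional standard deviations differ by at most $(\sum_{j=1}^{t-1}\alpha_1\alpha_2^{j-1}d_{t-j}^2)^{1/2}$. By \eqref{env}, \eqref{sum} and the formula for the Gaussian Kullback--Leibler divergence, the conditional divergences sum to $o_P(1)$ under $P_0$.

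These divergences are predictable. Let $\tilde P$ follow the transitions of $P_0$ as long as their cumulative sum, including the current term, is at most $\epsilon$, and those of $P_1$ afterwards. The total variation distance between $P_0$ and $\tilde P$ tends to zero. The chain rule gives $\mathrm{KL}(\tilde P\|P_1)\le\epsilon$. By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is at most $\sqrt\epsilon+o(1)$. Since $\epsilon>0$ is arbitrary, (iii) follows.
\end{proof}

\section{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alami Chentoufi, R. (2025). Penalized convex estimation in dynamic location-scale models. MPRA Paper 124750.
\item Baby, D., Das, A., Nagaraj, D., and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning. arXiv:2306.14288.
\item Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.}, 18:1848--1869.
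\item Berkes, I., Horv\'ath, L., and Kokoszka, P. (2003). GARCH processes: structure and estimation. \emph{Bernoulli}, 9:201--227.
\item Davis, R.~A., Knight, K., and Liu, J. (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.}, 40:145--180.
\item de la Pe\~na, V.~H., Klass, M.~J., and Lai, T.~L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.}, 32:1902--1933.
\item Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli}, 10:605--637.
\item Goldie, C.~M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.}, 1:126--166.
\item Guo, F., She, R., and Yang, Y. (n.d.). Inference on nonstationary heavy-tailed AR processes via model selection.
\item Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
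\item Hill, J.~B. (2015). Robust estimation and inference for heavy tailed GARCH. \emph{Bernoulli}, 21:1629--1669.
\item Liao, Y. and Wang, L. (2022). Asymptotics of the adaptive elastic net estimation for conditional heteroscedastic time series models. \emph{REVSTAT}, 20:179--198.
\item Ling, S. (2007). Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models. \emph{J. Econometrics}, 140:849--873.
\item Medeiros, M.~C. and Mendes, E.~F. (2017). Adaptive LASSO estimation for ARDL models with GARCH innovations. \emph{Econometric Rev.}, 36:622--637.
\item Sarantsev, A. (2026). Fast convergence for weighted least squares estimates. arXiv:2605.00198.
\item Wagener, J. and Dette, H. (2013). The adaptive lasso in high-dimensional sparse heteroscedastic models. \emph{Math. Methods Statist.}, 22:137--154.
\item Wu, R. and Cui, Y. (2018). Least tail-trimmed absolute deviation estimation for autoregressions with infinite/finite variance. \emph{Electron. J. Stat.}, 12:941--959.
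\item Zhang, R. and Ling, S. (2015). Asymptotic inference for AR models with heavy-tailed G-GARCH noises. \emph{Econometric Theory}, 31:880--890.
\item Zhou, D. and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. \emph{Advances in Neural Information Processing Systems}, 35.
\item Zhu, K. and Ling, S. (2011). Global self-weighted and local quasi-maximum exponential likelihood estimators for ARMA-GARCH/IGARCH models. \emph{Ann. Statist.}, 39:2131--2163.
\item Ziel, F. (2016). Iteratively reweighted adaptive lasso for conditional heteroscedastic time series with applications to AR-ARCH type processes. \emph{Comput. Statist. Data Anal.}, 100:773--793. arXiv:1502.06557.
\item Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 101:1418--1429.
\end{list}}
\end{document}
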